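\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{When Does the Ghost Sample Reduce $f$-Information?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional mutual information (CMI) of a learning algorithm never exceeds its input-output mutual information (MI). We ask whether conditional $f$-information, the extension of CMI studied by Wang and Mao, has the same property. We prove that it holds at all sample sizes for KL divergence and for no other $f$-divergence. For KL, we determine the largest CMI compatible with a given MI, at every sample size $n$, by viewing the supersample as a Gowers box. For generators $\phi$ that are regular at $1$, we characterize when the comparison survives up to a constant; the critical growth rate is $y\exp(\sqrt{\log y})$. The optimal constant is $2$ for squared Hellinger distance, Jensen-Shannon divergence and total variation, whereas the ghost sample can raise $\chi^2$-information from $3$ to order $2^{n/2}$. Finally, we show that none of these divergences increases when a single row of the supersample is considered, and we give the optimal constants.
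\end{abstract}

\section{Introduction}
Information-theoretic generalization bounds measure how strongly the output $W$ of a learning algorithm depends on its training sample $S$. The first such bounds use the mutual information (MI) $I(W;S)$ \cite{russo,xu}. Steinke and Zakynthinou \cite{steinke} pair each training instance with a ghost instance, reveal the resulting supersample $\Zt$, and measure only the information that $W$ carries about the membership variables $U$. A basic argument in favor of this conditional mutual information (CMI) is the comparison
\begin{equation}\label{eq:known}
I(W;U|\Zt)\le\min\{I(W;S),\,n\log2\}.
\end{equation}
Haghifam et al.\ \cite{haghifam} derive its first part from the chain rule $I(W;S)=I(W;\Zt)+I(W;U|\Zt)$. The same argument compares individual-sample CMI \cite{rodriguez,zhou} with individual-sample MI \cite{bu}.

Wang and Mao \cite{wang24} extend the CMI framework to other $f$-divergences, including $\chi^2$-divergence, squared Hellinger (SH) distance and Jensen-Shannon (JS) divergence. They observe that the chain rule may then be unavailable. This raises a question that, to our knowledge, has not been asked: \emph{does the ghost sample still reduce information?} Data processing does not answer it. The two quantities use different reference distributions, $P_W$ and $P_{W|\Zt}$, and without the chain rule it is unclear whether changing the reference helps or hurts.

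In this work, we answer the question by studying the largest conditional $f$-information allowed by a given input-output $f$-information. Both are functionals of an array of likelihood ratios, one for each of the $2^n$ training samples contained in the supersample. Our sharp upper bounds come from correlation inequalities for this array. Our lower bounds come from one family of permutation-invariant algorithms.

Our contributions are as follows: 1) For KL, we replace Eq.~(\ref{eq:known}) by
\[
I(W;U|\Zt)\le n\log 2-\E\log\bigl(1+\Bin(2^n-1,e^{-I(W;S)})\bigr),
\]
which is optimal for every $n$ and every value of the MI (cf.~Theorem~\ref{thm:kl}); 2) We prove, without smoothness assumptions, that KL is the only $f$-divergence for which the ghost sample never increases information (cf.~Theorem~\ref{thm:rigid}); 3) For regular generators, we give a necessary and sufficient condition for the increase to be at most a constant factor (cf.~Theorem~\ref{thm:threshold}); 4) We find this factor for SH, JS and total variation (TV), and the exact exponential rate of increase for $\chi^2$ and all power divergences of order above one (cf.~Theorems~\ref{thm:bounded}-\ref{thm:power}); 5) For a single row, which is the setting of the bounds in \cite{wang24}, we show that the comparison holds for all the divergences used in those bounds, and we find the optimal constants (cf.~Theorem~\ref{thm:row}).

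\section{Preliminaries}
\paragraph{Notation} Logarithms are natural unless a base is shown. We write $\Ber(p)$ and $\Bin(k,p)$ for Bernoulli and binomial random variables, $N=2^n$, and $\Phi(x)=x\log x$ with $\Phi(0)=0$. For an array $x=(x_u)_{u\in\{0,1\}^n}$, a bar denotes the average over $u$, e.g., $\bar x=\frac1N\sum_ux_u$.

\paragraph{Generalization Error} A learning problem consists of standard Borel spaces $\mathcal Z$ and $\mathcal W$, a distribution $\mu$ on $\mathcal Z$, and an algorithm $P_{W|S}$ with input $S=(Z_1,\dots,Z_n)\sim\mu^{n}$. Given a loss $\ell$, the expected generalization error is $\mathcal E=\E[\ell(W,Z')-\frac1n\sum_i\ell(W,Z_i)]$, where $Z'\sim\mu$ is independent of $(W,S)$.

\paragraph{Supersample Setting} Let $\Zt=(\Zt_{i,j})$ be an $n\times2$ matrix of independent draws from $\mu$, with rows $\Zt_i$ and columns $j\in\{0,1\}$. Each $u\in\{0,1\}^n$ selects the sample $\Zt_u=(\Zt_{i,u_i})_{i\le n}$. The algorithm is run on $S=\Zt_U$, where $U$ is uniform and independent of $\Zt$. The loss differences of \cite{wang23} are $\Delta L_i=\ell(W,\Zt_{i,1})-\ell(W,\Zt_{i,0})$.

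\paragraph{$f$-Divergence and $f$-Information} A generator is a convex function $\phi:(0,\infty)\to\mathbb R$ with $\phi(1)=0$. Put $\phi(0)=\phi(0+)$ and $\phi'(\infty)=\lim_{y\to\infty}\phi(y)/y$. The divergence is $\mathrm D_\phi(P\|Q)=\E_Q\phi(dP/dQ)$, plus $\phi'(\infty)$ times the mass of the singular part of $P$, if there is one \cite{pw}. Adding a multiple of $x-1$ to $\phi$ does not change it. As in \cite{wang24}, let
\[
I_\phi(W;S)=\mathrm D_\phi(P_{W,S}\|P_WP_S),\qquad
I_\phi(W;U|\Zt)=\E_{\Zt}\,\mathrm D_\phi(P_{W,U|\Zt}\|P_{W|\Zt}P_U).
\]
We abbreviate these to $I_\phi$ and $J_\phi$, respectively.

\begin{defn}
The \emph{envelope} of $\phi$ is $\Gamma_n(x)=\sup\{J_\phi:I_\phi\le x\}$, where the supremum is over all learning problems with sample size $n$. The \emph{comparison constant} $C_n(\phi)$ is the least $C\ge0$ such that $J_\phi\le CI_\phi$ for all such problems with $I_\phi<\infty$, and is $\infty$ if no such $C$ exists. We set $C(\phi)=\sup_nC_n(\phi)$.
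\end{defn}

To prove a bound $J_\phi\le F(I_\phi)$ with $F$ nondecreasing, it suffices to consider finite $\mathcal W$. Indeed, quantize $W$ along refining finite partitions that generate the Borel sets. This cannot increase $I_\phi$. The quantized values of $J_\phi$ increase to the original one, because an $f$-divergence is the increasing limit of its restrictions along a generating filtration \cite{liese}. We therefore assume that $\mathcal W$ is finite in the proofs of all upper bounds.

\paragraph{Likelihood-Ratio Array} Let $r(w,s)=P_{W|S=s}(w)/P_W(w)$, let $W'\sim P_W$ be independent of $\Zt$, and set $X_u=r(W',\Zt_u)$. These variables are bounded and nonnegative, and have conditional mean one given $W'$. They share a common law, and $X$ denotes a variable with that law. Since $P_{W|\Zt}(w)=P_W(w)\frac1N\sum_ur(w,\Zt_u)$, we have
\begin{equation}\label{eq:array}
I_\phi=\E\phi(X),\qquad J_\phi=\E\Psi\bigl((X_u)_u\bigr),\qquad\text{where }\ \Psi(x)=\frac1N\sum_u\bar x\,\phi\Bigl(\frac{x_u}{\bar x}\Bigr)
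\end{equation}
and $\Psi(0)=0$. The function $\Psi$ is nonnegative and homogeneous of degree one. If $\phi(0)<\infty$, it is continuous on $[0,\infty)^N$, because $x_u/\bar x\in[0,N]$.

\section{Conditional versus Input-Output $f$-Information: Full-Sample Case}\label{sec:full}
Two lemmas drive our results. The first expresses the positive dependence among the training samples in a supersample. Its second part is the classical fact that the Gowers box norm dominates the mean \cite{erdos,gowers}.

\begin{lem}\label{lem:box}
Let $h\ge0$ be measurable with $h(X)$ bounded. For all $u,v\in\{0,1\}^n$,
\[
\E[h(X_u)h(X_v)]\ge(\E h(X))^2\qquad\text{and}\qquad \E\prod_{u\in\{0,1\}^n}h(X_u)\ge(\E h(X))^{N}.
\]
\end{lem}

The second lemma constructs algorithms with a prescribed array. Call $(x,y)$ \emph{attainable} if it is a limit of pairs $(I_\phi,J_\phi)$ of permutation-invariant algorithms on finite spaces with sample size $n$. The attainable pairs form a closed set. Each satisfies $y\le\Gamma_n(x')$ for all $x'>x$, and $y\le C_n(\phi)x$ when $C_n(\phi)<\infty$.

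\begin{lem}\label{lem:plant}
Let $\pi\in(0,1)$, and let $Y_0,Y_1\ge0$ be finitely valued random variables with $(1-\pi)\E Y_0+\pi\E Y_1=1$. If $\phi(0)=\infty$, assume that they are positive. Let the marks $(B_{i,j})$ be an $n\times2$ array of independent $\Ber(q)$ variables, where $(1-q)^n=1-\pi$, and call $T_u=\max_iB_{i,u_i}$ the type of $u$. Given the marks, draw the variables $V_u$ independently, with $V_u$ distributed as $Y_{T_u}$. Then
\[
\bigl((1-\pi)\E\phi(Y_0)+\pi\E\phi(Y_1),\ \E\Psi(V)\bigr)\quad\text{is attainable.}
\]
\end{lem}

When $Y_0$ and $Y_1$ have the same law, the $V_u$ are i.i.d. When $\pi=1/2$, all $N$ types equal $0$ with probability $1/4$, however large $n$ is. The second fact is what allows $P_{W|\Zt}$ to be a poor reference distribution.

\subsection{Mutual Information (KL-based) Comparison}
\begin{thm}\label{thm:kl}
For $\phi(x)=x\log x$, every $n\ge1$ and every $x\ge0$,
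\[
\Gamma_n(x)=\log N-\E\log\bigl(1+\Bin(N-1,e^{-x})\bigr).
\]
Moreover, $C_n(\phi)=(N-1)\log\frac N{N-1}$.
\end{thm}

The formula has a list-decoding interpretation. An extremal algorithm outputs a random set of samples that contains $S$ and has density $e^{-x}$. An observer who knows $\Zt$ is left with the true $U$ and a binomial number of false candidates, all equally likely. The theorem says that no algorithm with the same MI leaves less uncertainty about $U$. It strictly improves Eq.~(\ref{eq:known}) whenever $0<I(W;S)<\infty$.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:kl}]
The gap between MI and CMI is $\E\Phi(\bar X)$. Up to affine terms, $\Phi$ is a positive mixture of the functions $e^{-tx}$. Hence Lemma~\ref{lem:box} shows that the gap can only shrink if the $X_u$ are made independent. We then replace them, one at a time, by two-valued variables with the same mean and the same value of $\E\Phi$. By Jensen's inequality under the size-biased law, the gap again can only shrink. Lemma~\ref{lem:plant} realizes the resulting array. The details are in Appendix~\ref{app:kl}.
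\end{proof}

\subsection{General $f$-Information Comparison}
One might expect an inequality such as $J_\phi\le I_\phi$ to hold for a whole class of divergences, at least for those close to KL. It does not.

\begin{thm}\label{thm:rigid}
A generator $\phi$ satisfies $I_\phi(W;U|\Zt)\le I_\phi(W;S)$ for every $n$ and every learning problem if and only if $\phi(x)=ax\log x+b(x-1)$ for some $a\ge0$ and $b\in\mathbb R$. For any other generator, the inequality fails for a permutation-invariant algorithm on finite spaces.
\end{thm}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:rigid}]
If $\E Y_0=\E Y_1=1$ in Lemma~\ref{lem:plant}, then $J_\phi-I_\phi\to0$ as $n\to\infty$. Moving the two means apart changes this limit at first order, and the move can be made in either direction. The first-order term must therefore vanish. This forces $y\phi'(y)-\phi(y)$ to be affine. The details are in Appendix~\ref{app:rigid}.
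\end{proof}

A constant-factor increase would leave the rate of a generalization bound unchanged, so we next determine when $C(\phi)$ is finite. Call $\phi$ \emph{regular} if $\phi\ge0$ and, for some $\gamma\ge1$, the ratio $\phi(x)/|x-1|^\gamma$ stays between two positive constants near $x=1$. After subtracting the tangent at $1$, every generator with $0<\phi''(1)<\infty$ is regular. So are the generators $|x-1|^\alpha$, $\alpha\ge1$, used for unbounded losses in \cite{wang24}.

\begin{thm}\label{thm:threshold}
Let $\phi$ be regular, and let $g(y)=1+\phi(y)/y$ for $y\ge1$. Then $C(\phi)<\infty$ if and only if
\[
\phi(0)<\infty\qquad\text{and}\qquad K\triangleq\sup_{y\ge1}\frac{g(y\,g(y))}{g(y)}<\infty.
\]
If $\phi(0)=\infty$, then $C_n(\phi)=\infty$ for every $n\ge2$.
\end{thm}

For example, suppose that $\phi$ is regular, $\phi(0)<\infty$, and $\phi(y)$ is of order $y\exp((\log y)^\beta)$ for large $y$, where $0<\beta<1$. With $L=\log y$,
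\[
\log\frac{g(yg(y))}{g(y)}=(L+L^\beta)^\beta-L^\beta+O(1)=(\beta+o(1))L^{2\beta-1}+O(1).
\]
Thus $C(\phi)$ is finite exactly when $\beta\le1/2$.

\subsection{Specific $f$-Information Measures}
\paragraph{Bounded Divergences} For the three bounded divergences in \cite{wang24}, the worst case is a doubling of information.

\begin{thm}\label{thm:bounded}
In each of the following cases, $C(\phi)=2$.
\begin{itemize}
\item[(a)] For SH, $\phi(x)=(\sqrt x-1)^2$, we have $\Gamma_n(x)=(2-2/\sqrt N)(x-x^2/4)$ on $[0,2]$. In particular, $C_n(\phi)=2-2/\sqrt N$.
\item[(b)] For TV, $\phi(x)=|x-1|$, we have $C_n(\phi)=2-2/N$.
\item[(c)] For JS, $\phi(x)=x\log\frac{2x}{1+x}+\log\frac2{1+x}$, we have $1-\frac1N+\frac{\phi(N)}{N\log2}\le C_n(\phi)\le2-\frac2N$.
\end{itemize}
\end{thm}

\paragraph{$\chi^2$ and Power Divergences} Here the increase can be exponential in $n$.

\begin{thm}\label{thm:power}
Let $\phi(x)=x^\alpha-1$ with $\alpha>1$. If $2^\alpha\le1+x\le N^{\alpha-1}$, then
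\[
\frac1{4e}\,N^{(\alpha-1)^2/\alpha}(1+x)^{1/\alpha}<1+\Gamma_n(x)\le N^{(\alpha-1)^2/\alpha}(1+x)^{1/\alpha}.
\]
The upper bound holds for all $x\ge0$. For $\chi^2$-divergence ($\alpha=2$), we have $C_n(\phi)=\Theta(2^{n/2})$, and already $C_2(\phi)\ge106/105$.
\end{thm}

To see the effect on generalization bounds, let $\ell\in[0,1]$. The Cauchy-Schwarz inequality gives both $|\mathcal E|\le\sqrt{I_{\chi^2}/(4n)}$ and $|\mathcal E|\le\sqrt{J_{\chi^2}/n}$. For each $n\ge2$, Theorem~\ref{thm:power} provides an algorithm with
\[
I_{\chi^2}(W;S)\le3\qquad\text{and}\qquad I_{\chi^2}(W;U|\Zt)\ge\frac{2^{n/2}}{2e}-1.
\]
Its input-output bound is below $1/\sqrt n$, while its supersample bound diverges exponentially.

Replacing $W$ by the vector $\Delta L=(\Delta L_i)_{i\le n}$ does not remove these examples. Label the finite spaces by the integers $1,\dots,|\mathcal W|$ and $1,\dots,|\mathcal Z|$, and take $\ell(w,z)=wz/(|\mathcal W||\mathcal Z|)$. If some row of $\Zt$ has distinct entries, then $(\Delta L,\Zt)$ determines $W$. Otherwise $W$ is conditionally independent of $U$. Hence $I_\phi(\Delta L;U|\Zt)=J_\phi$.

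\section{Extension to Individual Samples}\label{sec:row}
The bounds in \cite{wang24} involve one row at a time. By data processing and the independence of $U_i$ and $\Zt_i$,
\[
I_\phi(\Delta L_i;U_i)\le I_\phi(\Delta L_i;U_i|\Zt_i)\le I_\phi(W;U_i|\Zt_i)\le\Gamma_1\bigl(I_\phi(W;Z_i)\bigr).
\]
The last step regards $P_{W|Z_i}$ as an algorithm with sample size one. In this setting, the comparison holds well beyond KL.

\begin{thm}\label{thm:row}
The single-row envelopes are
\[
\Gamma_1(x)=\begin{cases}
(1-e^{-x})\log2&\text{for KL},\\
x/(1+x)&\text{for }\chi^2,\\
(2-\sqrt2)(x-x^2/4)&\text{for SH and }x\le2,\\
\frac32\log_2\!\bigl(\frac43\bigr)\bigl(x-\frac{x^2}{4\log2}\bigr)&\text{for JS and }x\le2\log2,\\
x/2&\text{for Jeffreys divergence, }\phi(y)=(y-1)\log y.
\end{cases}
\]
In addition, $C_1(\phi)\le1$ whenever $\phi(y)=\eta(|y-1|)$ with $\eta$ convex, nondecreasing and $\eta(0)=0$. Equality holds for $\phi(y)=|y-1|^\alpha$, $\alpha\ge1$.
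\end{thm}

\paragraph{Realizable Setting} For $\ell\in[0,1]$ and an interpolating algorithm, \cite[Section~3.1]{wang24} proves $\mathcal E\le\sum_iI(\Delta L_i;U_i)/(n\log2)$. Without a supersample, data processing for the binary KL divergence gives $\mathcal E\le\frac1n\sum_i(1-e^{-I(W;Z_i)})$. Eq.~(\ref{eq:known}) is too weak to order these two bounds. The KL envelope shows that the first is at most the second, term by term.

\section{Numerical Values}
Table~\ref{tab} evaluates the formulas above. For each listed divergence other than KL, the comparison holds at $n=1$ and has failed by $n=3$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Divergence&$C_1$&$C_2$&$C_n$ for $n\ge2$&$\sup_nC_n$\\
\midrule
KL&$0.693$&$0.863$&$(N-1)\log\frac N{N-1}$&$1$\\
SH&$0.586$&$1$&$2-2/\sqrt N$&$2$\\
JS&$0.623$&in $[1.09,1.5]$&$\le2-2/N$&$2$\\
TV&$1$&$1.5$&$2-2/N$&$2$\\
$\chi^2$&$1$&$\ge106/105$&$\Theta(\sqrt N)$&$\infty$\\
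Jeffreys&$0.5$&$\infty$&$\infty$&$\infty$\\
\bottomrule
\end{tabular}
\caption{Worst-case ratio of conditional to input-output $f$-information, with $N=2^n$.}\label{tab}
\end{table}

\section{Other Related Works and Limitations}
The closest earlier result is Eq.~(\ref{eq:known}). Haghifam et al.\ \cite{haghifam} also study the convergence of CMI to MI as the number of ghost columns grows, and Lu et al.\ \cite{lu} connect the two kinds of bounds through leave-$m$-out supersamples. These comparisons concern KL.

For $n=1$, CMI is the optimal InfoNCE objective with two candidates, so this special case of Theorem~\ref{thm:kl} is related to work on contrastive learning. Ryu et al.\ \cite[Theorem~2]{ryu} state an upper bound which, for two candidates, reads $\log2-\log(1+e^{-x})$. This is our formula with the expectation moved inside the logarithm, and it cannot hold as stated: if $W=Z_1$ is a fair bit, the CMI is $\frac12\log2>\log\frac43$. Dorent et al.\ \cite{dorent} give a tight relation between MI and JS-information, whose extremizers also have two-valued likelihood ratios. The dependence among overlapping training samples, which Lemma~\ref{lem:box} handles, does not arise in these settings.

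KL has many other characterizations, for instance among Bregman divergences \cite{jiao}, or through the symmetry of a differently defined conditional $f$-information \cite{gohari}. Theorem~\ref{thm:rigid} assumes only an inequality, and only for supersamples. Additivity properties of $f$-information are studied in \cite{masiha,abin}.

Our results concern the product-of-marginals definition used in \cite{wang24}. If one minimizes over the reference distribution of $W$, as in Csisz\'ar's informativity \cite{csiszar}, the comparison becomes immediate, since $P_W$ is an admissible reference for every $\Zt$. This is consistent with the known comparison for conditional maximal leakage \cite{hellstrom}, and it suggests using the minimized definition for full-sample bounds beyond KL.

This work has several limitations. The gain of Theorem~\ref{thm:kl} over Eq.~(\ref{eq:known}) is at most $\log2$, by Jensen's inequality, so it matters numerically mainly for single rows and small blocks. The extremal algorithms are synthetic, and we make no claim about typical training procedures. We have not determined the exact values of $C_n$ for JS and $\chi^2$ when $n\ge2$. Finally, Lemma~\ref{lem:box} relies on the product structure of the supersample and does not cover leave-one-out designs.

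\appendix
\section{Technical Lemmas}
\subsection{Proof of Lemma~\ref{lem:box}}
\begin{proof}
Given $W'$ and the rows on which $u$ and $v$ agree, $X_u$ and $X_v$ are i.i.d. The first inequality follows from Jensen's inequality.

For the second, let $H_j=\E\prod_{u\in\{0,1\}^j\times\{0\}^{n-j}}h(X_u)$. Split the product defining $H_{j+1}$ according to the value of $u_{j+1}$. Given $W'$ and all rows except row $j+1$, the two halves are i.i.d. Each has unconditional mean $H_j$. Thus $H_{j+1}\ge H_j^2$, and $H_n\ge H_0^N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plant}}
\begin{proof}
First assume $Y_0,Y_1>0$. Let $\mu$ be uniform on $\mathcal Z=\{1,\dots,m\}$. We define a random symmetric function $\rho:\mathcal Z^n\to(0,\infty)$. Draw independent $\Ber(q)$ marks $B(z)$ for $z\in\mathcal Z$. Given the marks, draw one value independently for each $n$-element set $A\subseteq\mathcal Z$, distributed as $Y_t$ with $t=\max_{z\in A}B(z)$. Let $\rho(s)$ be this value if $s$ is an ordering of $A$, and let $\rho(s)=1$ if $s$ has a repeated entry.

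Let $Q$ be the law of $\rho$, and let $\mathcal W$ be its finite support. Since $\E\rho(s)=1$ for every $s$,
\[
P_{W|S=s}(w)=Q(w)\,w(s)
\]
defines a permutation-invariant algorithm. Its output law is $P_W(w)=Q(w)\hat w$, where $\hat w=m^{-n}\sum_sw(s)$. By Eq.~(\ref{eq:array}) and homogeneity,
\[
I_\phi=\E\bigl[\hat\rho\,\phi(\rho(S)/\hat\rho)\bigr],\qquad J_\phi=\E\Psi\bigl((\rho(\Zt_u))_u\bigr),
\]
where $\rho\sim Q$ is independent of $S$ and $\Zt$.

Let $m\to\infty$. With probability tending to one, the $2n$ entries of $\Zt$ are distinct. On this event $(\rho(\Zt_u))_u$ has the law of $V$. Moreover, $\rho(s)$ and $\rho(s')$ are independent when $s$ and $s'$ share no entry, so $\Var(\hat\rho)=O(n^2/m)$ and $\hat\rho\to1$ in probability. All values lie in a fixed compact subinterval of $(0,\infty)$. Bounded convergence gives the claim.

If $\phi(0)<\infty$ and the $Y_j$ may vanish, apply this to $(1-\varepsilon)Y_j+\varepsilon$ and let $\varepsilon\to0$, using the continuity of $\phi$ and $\Psi$.
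\end{proof}

\subsection{Two Further Lemmas}
The following integral representation is standard.

\begin{lem}\label{lem:laplace}
For $x,y\ge0$,
\begin{gather}
\Phi(x)=\int_0^\infty\frac{e^{-tx}-1+x(1-e^{-t})}{t^2}\,dt,\label{eq:laplace}\\
\kappa(x,y)\triangleq\Phi(x+y)-\Phi(x)-\Phi(y)=\int_0^\infty\frac{(1-e^{-tx})(1-e^{-ty})}{t^2}\,dt.\label{eq:kappa}
\end{gather}
\end{lem}
\begin{proof}
For $x$ in a bounded set, the first integrand is uniformly $O(\min\{1,t^{-2}\})$, which also justifies our later uses of Fubini's theorem. Both sides of Eq.~(\ref{eq:laplace}) are continuous, vanish at $0$ and $1$, and have second derivative $1/x$ on $(0,\infty)$. Eq.~(\ref{eq:kappa}) follows by substitution.
\end{proof}

\begin{lem}\label{lem:spike}
Assume that $\phi(0)$ and $\phi'(\infty)$ are finite, and put $\nu_N=\Psi(N,0,\dots,0)=\frac{\phi(N)}N+(1-\frac1N)\phi(0)$. Let $\tau\in(0,1)$, let $Y\ge0$ be finitely valued with mean $1-\tau$, and let $V$ be an array of $N$ independent copies of $Y$. Then
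\[
\bigl(\E\phi(Y)+\tau\phi'(\infty),\ \E\Psi(V)+\tau\nu_N\bigr)\quad\text{is attainable.}
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:plant} with both laws equal to that of $Y+(\tau/\delta)\Ber(\delta)$, the summands being independent, and let $\delta\to0$. The first coordinate converges to $\E\phi(Y)+\tau\phi'(\infty)$.

For the second coordinate, split according to the number of nonzero Bernoulli variables in the array. The case of none contributes $\E\Psi(V)+o(1)$. Exactly one occurs with probability $N\delta(1+o(1))$, and then $\Psi=\frac{\tau}{N\delta}(\nu_N+o(1))$ by homogeneity and continuity. Two or more occur with probability $O(\delta^2)$, and then $\Psi=O(1/\delta)$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:full}}
\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}
\begin{proof}
Let $F(x)$ be the claimed formula, which is continuous and increasing. Write $I=\E\Phi(X)$ for the MI and $J$ for the CMI. By Eq.~(\ref{eq:array}),
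\begin{equation}\label{eq:gap}
J=I-\E\Phi(\bar X)=I+\log N-\frac1N\E\Phi\Bigl(\sum_uX_u\Bigr).
\end{equation}

\emph{Step 1: removing the dependence.} Let $(X'_u)_u$ be independent copies of $X$. Lemma~\ref{lem:box} with $h(x)=e^{-tx}$ gives $\E e^{-t\sum_uX_u}\ge\E e^{-t\sum_uX'_u}$ for every $t>0$. Both sums have mean $N$. Hence Eq.~(\ref{eq:laplace}) yields
\[
\E\Phi\Bigl(\sum_uX_u\Bigr)\ge\E\Phi\Bigl(\sum_uX'_u\Bigr).
\]

\emph{Step 2: passing to two values.} Let $p=e^{-I}$ and $Y=\Ber(p)/p$. For $v\ge0$, define
\[
k_v(y)=\int_0^1\bigl(1+\log(v+\theta e^y)\bigr)\,d\theta.
\]
This function is convex in $y$, and $\Phi(x+v)-\Phi(v)=x\,k_v(\log x)$ for $x>0$. Under the probability measure with density $X$, the variable $\log X$ has mean $I$. By Jensen's inequality,
\[
\E\Phi(X+v)-\Phi(v)=\E[Xk_v(\log X)]\ge k_v(I)=p\bigl(\Phi(1/p+v)-\Phi(v)\bigr)=\E\Phi(Y+v)-\Phi(v).
\]
Conditioning on the other summands, we can therefore replace the $X'_u$ one at a time by independent copies of $Y$. With $M=\Bin(N,p)$, this gives
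\[
\E\Phi\Bigl(\sum_uX'_u\Bigr)\ge\E\Phi(M/p)=NI+\frac{\E[M\log M]}p=NI+N\,\E\log\bigl(1+\Bin(N-1,p)\bigr).
\]
Substituting into Eq.~(\ref{eq:gap}) proves $J\le F(I)$.

\emph{Step 3: optimality.} For an array of independent copies of $Y$, both steps are equalities. Lemma~\ref{lem:plant} thus shows that $(x,F(x))$ is attainable for every $x\ge0$, and continuity gives $\Gamma_n=F$. For $x>0$, the average of this array is not constant, so Eq.~(\ref{eq:gap}) also gives $F(x)<x$. Clearly $F(x)<\log N$.

\emph{Step 4: the constant.} Given two learning problems, take the product of their instance distributions. Toss an independent coin to decide which algorithm to run on its own component, and append the coin to the output. This averages both $I$ and $J$ with the probabilities of the coin. Hence $\Gamma_n$ is concave. Since $F(0)=0$, we get $C_n=F'(0)=(N-1)(\log N-\log(N-1))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
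\begin{proof}
Sufficiency follows from Theorem~\ref{thm:kl}. Conversely, assume that $J_\phi\le I_\phi$ for all permutation-invariant algorithms on finite spaces and all $n$. Every attainable pair then satisfies the same inequality.

Let $D\subseteq(0,\infty)$ be the set where $\phi$ is differentiable, whose complement is countable. On $D$, define $h(y)=y\phi'(y)-\phi(y)$. Let $Y$ and $Y'$ have mean one and take finitely many values, all in $D$. We first show that $\E h(Y)=\E h(Y')$.

For $|\varepsilon|<1/2$, apply Lemma~\ref{lem:plant} with $\pi=1/2$, $Y_0=(1+\varepsilon)Y$ and $Y_1=(1-\varepsilon)Y'$. Let $\Theta_n$ be the fraction of indices $u$ of type $0$. It has mean $1/2$ and equals $1$ with probability $1/4$, so $\Var(\Theta_n)\ge1/16$. Along a subsequence that does not depend on $\varepsilon$, it converges in law to some $\Theta\in[0,1]$ with mean $1/2$ and variance at least $1/16$.

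Given the marks, the empirical distribution of $(V_u)_u$ has mean $\Theta_nP_{Y_0}+(1-\Theta_n)P_{Y_1}$, and each of its finitely many coordinates has variance at most $1/N$. Also, $\Psi(V)$ is a continuous function of this empirical distribution, and that function does not depend on $n$. Put
\[
\sigma=1+\varepsilon(2\Theta-1),\qquad\omega(y,s)=s\phi(y/s)-\phi(y),
\]
with $\Theta$ independent of $(Y,Y')$. Passing to the limit in $J_\phi-I_\phi\le0$, and using $\E\Theta=1/2$, gives
\begin{equation}\label{eq:limit}
\E\Bigl[\Theta\,\omega\bigl((1+\varepsilon)Y,\sigma\bigr)+(1-\Theta)\,\omega\bigl((1-\varepsilon)Y',\sigma\bigr)\Bigr]\le0.
\end{equation}
For $y\in D$, differentiability at $y$ gives, uniformly in $\Theta\in[0,1]$,
\[
\omega\bigl((1\pm\varepsilon)y,\sigma\bigr)=-\varepsilon(2\Theta-1)h(y)+o(\varepsilon).
\]
Since $\E[\Theta(2\Theta-1)]=-\E[(1-\Theta)(2\Theta-1)]=2\Var(\Theta)$, the left side of Eq.~(\ref{eq:limit}) equals
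\[
-2\varepsilon\Var(\Theta)\bigl(\E h(Y)-\E h(Y')\bigr)+o(\varepsilon).
\]
Both signs of $\varepsilon$ are allowed. Therefore $\E h(Y)=\E h(Y')$, and we call this common value $c$.

Taking the mean-one law on two points $y_-<1<y_+$ of $D$ gives
\[
\frac{h(y_+)-c}{y_+-1}=\frac{h(y_-)-c}{y_--1}.
\]
The two points vary independently, so $h(y)=c+a(y-1)$ on $D\setminus\{1\}$ for some constant $a$. The function $\phi(y)/y$ is locally Lipschitz, vanishes at $1$, and has derivative $h(y)/y^2=a/y+(c-a)/y^2$ almost everywhere. Integration gives $\phi(y)=ay\log y+(c-a)(y-1)$. Convexity forces $a\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
A regular $\phi$ is positive away from $1$, nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$. Extend $g$ by $g=1$ on $[0,1]$. Then $g$ is continuous and nondecreasing, since $\frac{\phi(y)}y=\frac{\phi(y)}{y-1}\cdot\frac{y-1}y$ for $y>1$. In particular, $K\ge1$.

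\emph{Sufficiency.} Assume $\phi(0)<\infty$ and $K<\infty$. We claim that
\begin{equation}\label{eq:g}
g(xt)\le K(g(x)+t)\qquad\text{for }x\ge0,\ t>0.
\end{equation}
If $t\le g(x)$, then $g(xt)\le g(xg(x))\le Kg(x)$. If $g(xt)\le t$, there is nothing to prove. Otherwise $g(x)<t<g(xt)$, so $g(x')=t$ for some $x'>x$. Then $g(xt)\le g(x'g(x'))\le Kt$, which proves the claim.

For all $y\ge0$, we have $\phi(y)\le\phi(0)+yg(y)$ and $yg(y)\le y+\phi(y)$. Taking $t=1/s$ in Eq.~(\ref{eq:g}), we obtain for $x\ge0$ and $s>0$
\begin{equation}\label{eq:far}
s\phi(x/s)\le s\phi(0)+xg(x/s)\le s\phi(0)+K\bigl(\phi(x)+3x\bigr)+K\frac xs\one\{s<1/2\}.
\end{equation}
Fix $\delta\in(0,1/4)$ such that $\phi(y)$ is comparable to $|y-1|^\gamma$ for $|y-1|\le4\delta$. Let $d=\max\{|x-1|,|s-1|\}$, and let implied constants depend only on $\phi$.

If $d\le\delta$, then $|x/s-1|\le4d$, so $s\phi(x/s)=O(d^\gamma)=O(\phi(x)+\phi(s))$. If $d>\delta$, convexity gives $d=O(\phi(x)+\phi(s))$. In that case $x+s\le(2+2/\delta)d$, and we use Eq.~(\ref{eq:far}). Thus there is a constant $A$ such that, in both cases,
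\[
s\phi(x/s)\le A\bigl(\phi(x)+\phi(s)\bigr)+K\frac xs\one\{s<1/2\}.
\]
When $\bar X>0$, set $x=X_u$ and $s=\bar X$, and average over $u$. The ratios $X_u/\bar X$ average to one. Moreover, $\phi(\bar X)\le\overline{\phi(X)}$ and $\one\{\bar X<1/2\}\le\phi(\bar X)/\phi(1/2)$. Since $\Psi=0$ when $\bar X=0$, taking expectations gives
\[
J_\phi\le\bigl(2A+K/\phi(1/2)\bigr)I_\phi\qquad\text{for every }n.
\]

\emph{Necessity of $\phi(0)<\infty$.} Assume $\phi(0)=\infty$ and $n\ge2$. Fix $\pi\in(0,1/8)$. For $\varepsilon\in(0,1/2)$, apply Lemma~\ref{lem:plant} with $Y_0=\frac1{2(1-\pi)}$ and $Y_1$ uniform on $\{\varepsilon,1/\pi-\varepsilon\}$. As $\varepsilon\to0$, the first coordinate is $\frac\pi2\phi(\varepsilon)+O(1)$.

Fix $u$. The event $G=\{V_u=\varepsilon\}$ has probability $\pi/2$ and implies that $u$ selects a marked entry. At least $N/2-1\ge N/4$ other indices select that entry, and each corresponding variable has conditional mean $1/(2\pi)$. Hence $\E[\bar V|G]\ge1/(8\pi)$. We have $\bar V\phi(\varepsilon/\bar V)\ge(\bar V-1)\phi(\varepsilon)$, by monotonicity if $\bar V\ge1$ and by nonnegativity otherwise. Therefore
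\[
\E\bigl[\bar V\phi(V_u/\bar V)\bigr]\ge\frac\pi2\phi(\varepsilon)\Bigl(\frac1{8\pi}-1\Bigr).
\]
Averaging over $u$ and letting $\varepsilon\to0$ gives $C_n(\phi)\ge\frac1{8\pi}-1$. Now let $\pi\to0$.

\emph{Necessity of $K<\infty$.} Assume $\phi(0)<\infty$. Fix $y\ge1$ and put $s=1/g(y)\le1$. Apply Lemma~\ref{lem:plant} with $\pi=1/2$, $Y_0=y\,\Ber(s/y)$ and $Y_1=2-s$. Since $s\phi(y)/y\le1$, the first coordinate is at most $\frac12(1+\phi(0)+\phi(2))$.

With probability $1/4$, all types are $0$. Conditionally on this event, as $n\to\infty$, the fraction of entries equal to $y$ tends to $s/y$ and $\bar V$ tends to $s$ in probability. Since $\phi\ge0$,
\[
\liminf_{n\to\infty}\E\Psi(V)\ge\frac14\cdot\frac{s^2}y\,\phi(y/s)=\frac s4\bigl(g(y/s)-1\bigr)\ge\frac14\Bigl(\frac{g(yg(y))}{g(y)}-1\Bigr).
\]
Consequently, $K\le1+2C(\phi)(1+\phi(0)+\phi(2))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}
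\begin{proof}
(a) Let $A=\sqrt{\bar X}$, $M=\frac1N\sum_u\sqrt{X_u}$ and $b=\E\sqrt X=1-I_\phi/2$. Then $A/\sqrt N\le M\le A$, and so
\[
\Psi\bigl((X_u)_u\bigr)=2A(A-M)\le\frac2{1+N^{-1/2}}(A^2-M^2).
\]
We have $\E A^2=1$, and Lemma~\ref{lem:box} gives $\E M^2\ge\frac1N+(1-\frac1N)b^2$. Hence $J_\phi\le2(1-N^{-1/2})(1-b^2)$, which is the upper bound.

For optimality, apply Lemma~\ref{lem:spike} with the constant $Y=1-\tau$. Here $\nu_N=2-2/\sqrt N$, and the attainable pair is $(x,\tau\nu_N)$ with $x=2-2\sqrt{1-\tau}$. Equivalently, $\tau=x-x^2/4$.

(b) The triangle inequality gives
\[
J_\phi=\E|X_u-\bar X|\le\frac1N\sum_{v\ne u}\E|X_u-X_v|\le(2-2/N)I_\phi.
\]
For optimality, apply Lemma~\ref{lem:spike} with $Y=\Ber(1-\tau)$. Here $\nu_N=2-2/N$ and $\Psi(0,1,\dots,1)=\nu_N/N$. The attainable pair is $(2\tau,\,2\tau\nu_N+O(\tau^2))$, and we let $\tau\to0$.

(c) We use the negative definiteness of the JS kernel \cite{fuglede}, in the form of Eq.~(\ref{eq:kappa}). Let $d(x,y)=y\phi(x/y)=(x+y)\log2-\kappa(x,y)$, extended continuously to $y=0$, and let $a(t)=\E[1-e^{-tX}]$. By Lemma~\ref{lem:box} and the Cauchy-Schwarz inequality,
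\[
\E\kappa(X_u,X_v)\ge\int_0^\infty\frac{a(t)^2}{t^2}\,dt\ge\frac{(\E\kappa(X,1))^2}{\kappa(1,1)}=\frac{(2\log2-I_\phi)^2}{2\log2}.
\]
It follows that
\begin{equation}\label{eq:js}
\E\,d(X_u,X_v)\le2I_\phi-\frac{I_\phi^2}{2\log2}.
\end{equation}
Since $d$ is convex in its second argument and $d(x,x)=0$,
\[
J_\phi=\E\,d(X_u,\bar X)\le\frac1N\sum_{v\ne u}\E\,d(X_u,X_v)\le(2-2/N)I_\phi.
\]
For the lower bound, note that $\phi(0)=\phi'(\infty)=\log2$. Lemma~\ref{lem:spike} with $Y=1-\tau$ gives the pair $(\tau\log2+O(\tau^2),\,\tau\nu_N)$. Thus $C_n(\phi)\ge\nu_N/\log2$, which tends to $2$ as $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}
\begin{proof}
Let $A=\frac1N\sum_uX_u^\alpha$. Then $\E A=1+I_\phi$ and $1+J_\phi=\E[A\bar X^{1-\alpha}]$, where the integrand is zero when $\bar X=0$. Since $N\bar X\ge(NA)^{1/\alpha}$,
\[
A\bar X^{1-\alpha}\le N^{(\alpha-1)^2/\alpha}A^{1/\alpha}.
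\]
Jensen's inequality gives the upper bound.

For the lower bound, put $M=(N(1+x))^{1/\alpha}\le N$. Apply Lemma~\ref{lem:plant} with $\pi=1/2$, $Y_0=M\,\Ber(1/N)$ and $Y_1=2-M/N$. One plus the first coordinate equals
\[
\tfrac12(1+x)+\tfrac12(2-M/N)^\alpha<1+x.
\]
With probability $\frac14(1-1/N)^{N-1}>\frac1{4e}$, all types are $0$ and exactly one $V_u$ is nonzero. Therefore
\[
1+\E\Psi(V)>\frac1{4e}\cdot\frac{M^\alpha}N\Bigl(\frac MN\Bigr)^{1-\alpha}=\frac1{4e}N^{(\alpha-1)^2/\alpha}(1+x)^{1/\alpha}.
\]

Now let $\alpha=2$. Taking $x=3$ gives $C_n\ge\frac13(\frac{\sqrt N}{2e}-1)$ for $n\ge2$. Conversely, let $H=\frac1N\sum_u(X_u-1)^2$, so that $\E H=I_\phi$. If $\bar X\ge1/2$, then $\Psi\le2H$. Otherwise $H\ge1/4$, and
\[
\Psi\le\max_uX_u\le1+\sqrt{NH}\le(4+2\sqrt N)H.
\]
Hence $C_n\le4+2\sqrt N$.

Finally, let $n=2$. In Lemma~\ref{lem:plant}, take $Y_1=\frac32\Ber(1/3)$ and $Y_0=\frac{1-\pi/2}{1-\pi}$, and let $\pi\to0$. The first coordinate is $\frac34\pi+O(\pi^2)$. If there is no mark, then $\Psi(V)=0$. Exactly one mark occurs with probability $2\pi+O(\pi^2)$ and gives two indices of each type; more marks have probability $O(\pi^2)$. Since
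\[
\Psi(0,0,1,1)=\tfrac12,\qquad\Psi(\tfrac32,0,1,1)=\tfrac{19}{56},\qquad\Psi(\tfrac32,\tfrac32,1,1)=\tfrac1{20},
\]
the second coordinate is $2\pi(\frac49\cdot\frac12+\frac49\cdot\frac{19}{56}+\frac19\cdot\frac1{20})+O(\pi^2)=\frac{53}{70}\pi+O(\pi^2)$. The ratio of the coordinates tends to $106/105$.
\end{proof}

\section{Omitted Proof in Section~\ref{sec:row}}
\begin{proof}[Proof of Theorem~\ref{thm:row}]
The KL and SH formulas are the case $n=1$ of Theorems~\ref{thm:kl} and~\ref{thm:bounded}. For the others, note that $X_0$ and $X_1$ are i.i.d.\ with mean one given $W'$. Also,
\[
\Psi(x,y)=\frac{x+y}2\,\psi\Bigl(\frac{|x-y|}{x+y}\Bigr),\qquad\text{where }\psi(t)=\frac{\phi(1+t)+\phi(1-t)}2.
\]

\emph{$\chi^2$-divergence.} Here $\Psi(x,y)=\frac{x+y}2-\frac{2xy}{x+y}$. By the Cauchy-Schwarz inequality,
\[
1-J_\phi=\E\frac{2X_0X_1}{X_0+X_1}\ge\frac{(\E X_0X_1)^2}{\E[X_0X_1(X_0+X_1)/2]}=\frac1{\E X^2}=\frac1{1+I_\phi}.
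\]
Lemma~\ref{lem:plant}, with both laws equal to that of $\Ber(p)/p$, gives the matching pair $(1/p-1,\,1-p)$.

\emph{JS divergence.} Let $c=\psi_{\rm JS}(1)/\psi_{\rm KL}(1)=\frac32\log_2\frac43\in(\frac12,1)$, and let $\xi=c\psi_{\rm KL}-\psi_{\rm JS}$. Then $\xi(0)=\xi'(0)=\xi(1)=0$, and
\[
\xi''(t)=\frac1{1-t^2}\Bigl(c-\frac{2+t^2}{4-t^2}\Bigr).
\]
Thus $\xi$ is first convex and then concave on $[0,1]$. It is nonnegative on the convex part by the conditions at $0$, and on the concave part because it is nonnegative at both ends of that part. Hence $J_{\rm JS}\le cJ_{\rm KL}=\frac c2\,\E\,d(X_0,X_1)$, and Eq.~(\ref{eq:js}) gives the upper bound. Lemma~\ref{lem:spike} with $Y=\Ber(1-\tau)$ gives the pair $(2\tau\log2,\,(2\tau-\tau^2)\nu_2)$. This matches the bound, since $\nu_2=c\log2$.

\emph{Jeffreys divergence.} If $I_\phi<\infty$, then $X>0$ almost surely and $\log X$ is integrable. Here $\Psi(x,y)=\frac14(x-y)(\log x-\log y)$, and $\E[X_0\log X_1]=\E\log X$. Thus
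\[
J_\phi=\tfrac12\,\E[(X-1)\log X]=I_\phi/2.
\]
Binary symmetric channels realize every finite value of $I_\phi$.

\emph{Symmetric generators.} The function $\eta$ is a nonnegative mixture of the hinges $s\mapsto(s-t)_+$, $t\ge0$, so it suffices to treat $\phi(x)=(|x-1|-t)_+$. For $t\ge1$, we have $\Psi=0$. For $t<1$,
\[
\Psi(x,y)=\tfrac12\bigl((1-t)x-(1+t)y\bigr)_++\tfrac12\bigl((1-t)y-(1+t)x\bigr)_+.
\]
Condition on $W'$, and define $\lambda(y)=\E((1-t)X_0-(1+t)y)_+$. Then $\E\Psi(X_0,X_1)=\E\lambda(X_1)$. The function $\lambda$ is convex and nonincreasing, with $\lambda(0)=1-t$ and $\lambda(1-t)=(1-t)\E(X_0-1-t)_+$. It follows that $\lambda(y)\le(1-t-y)_++\lambda(1-t)$ for all $y\ge0$. Therefore
\[
\E\Psi(X_0,X_1)\le\E(1-t-X_0)_++\E(X_0-1-t)_+=\E\phi(X_0).
\]
Averaging over $W'$ proves $C_1(\phi)\le1$.

For $\phi(x)=|x-1|^\alpha$ with $\alpha>1$, Lemma~\ref{lem:plant} with the law of $\Ber(p)/p$ gives the pair $(1-p+p(1/p-1)^\alpha,\,1-p)$. The ratio of its coordinates tends to one as $p\to1$. The case $\alpha=1$ is Theorem~\ref{thm:bounded}(b).
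\end{proof}

\end{document}
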